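# Fast learning rate of multiple kernel learning: An elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Suzuki and Sugiyama (2013) for sparse multiple kernel learning (MKL) with $\ell_1$ and elastic-net regularizations. After a change of inner product, every stochastic term is the norm of an average of bounded independent vectors in a Hilbert space, and one elementary tail bound controls them all. No entropy estimate, chaining, peeling, symmetrization, contraction or Talagrand inequality is needed. We keep the original assumptions, restricted eigenvalues and rates, with explicit constants and a failure probability that is no larger. One exponent in the published tuning parameter for $\ell_1$-regularization has to be corrected: we show that the bound is false with the printed value and prove it with the corrected one.

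## 1. Introduction

*Multiple kernel learning* (MKL) fits a sum of functions taken from $M$ reproducing kernel Hilbert spaces (RKHSs) to $n$ observations. When only $d$ components of the truth are nonzero, one hopes to pay for $d$ nonparametric problems and only logarithmically for $M$. Meier, van de Geer and Bühlmann (2009) came close to this goal. Koltchinskii and Yuan (2010) and Raskutti, Wainwright and Yu (2012) reached the rate $dn^{-1/(1+s)}+d\log(M)/n$, where $s\in(0,1)$ measures the size of the RKHSs.

Suzuki and Sugiyama (2013), cited below as SS, refined this rate. Their main theorem has the leading terms

$$
d^{\frac{1-s}{1+s}}n^{-\frac1{1+s}}R_{1,f^*}^{\frac{2s}{1+s}}+\frac{d\log M}{n}\qquad(L_1\text{-MKL}),
$$

$$
d^{\frac{1+q}{1+q+s}}n^{-\frac{1+q}{1+q+s}}R_{2,g^*}^{\frac{2s}{1+q+s}}+\frac{d\log M}{n}\qquad(\text{elastic-net MKL}).
$$

Here $R_{1,f^*}$ and $R_{2,g^*}$ are mixed norms attached to the truth, and $q\in[0,1]$ is its smoothness. Tan and Zhang (2019) later treated the $\ell_1$ case for more general function classes.

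These analyses rest on empirical process theory. In this paper we show that the theorem of SS does not need it. We make three contributions.

(a) We reduce all randomness to the fluctuations of $M$ vectors and $M^2$ Hilbert–Schmidt operators. Both are handled by one lemma, which we prove from Markov's inequality.

(b) We treat both regularizations by one deterministic argument. They differ only in a short estimate of the penalty.

(c) We correct the tuning of $L_1$-MKL. The factor $d^{(1-s)/(1+s)}$ in the published parameter $\lambda$ should be $d^{2/(1+s)}$, and a counterexample shows that a correction is unavoidable. The elastic-net statement is proved as printed.

Table 1 lists the tools behind each analysis.

**Table 1.** *Tools used in existing analyses and in ours*

| | Penalty | Smoothness | Control of the stochastic terms |
|---|---|---|---|
| Koltchinskii and Yuan (2010) | $\ell_1$ | $q=0$ | symmetrization, contraction, Talagrand's inequality |
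| SS (2013) | $\ell_1$, elastic-net | $0\le q\le1$ | entropy numbers, empirical process bounds |
| Tan and Zhang (2019) | $\ell_1$ | $q=0$ | entropy integrals, maximal inequalities |
| This paper | $\ell_1$, elastic-net | $0\le q\le1$ | expansion of a squared norm, Markov's inequality |

## 2. Preliminaries

We first recall the setting of SS.

### 2.1. Formulation

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, and let $\Pi$ be the law of $X$. We write $\|\cdot\|_2$ for the norm of $L_2(\Pi)$ and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.

Let $\mathcal H_1,\dots,\mathcal H_M$ be RKHSs on $\mathcal X$ with kernels $k_m$. As in SS, where they are described by Mercer expansions, they are separable and are identified with subspaces of $L_2(\Pi)$. An element $f=(f_1,\dots,f_M)$ of $\mathcal H=\bigoplus_m\mathcal H_m$ also stands for the function $\sum_mf_m$. The estimator is

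$$
\hat f\in\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2+\sum_{m=1}^M\Bigl(\lambda_1\|f_m\|_n+\lambda_2\|f_m\|_{\mathcal H_m}+\lambda_3\|f_m\|_{\mathcal H_m}^2\Bigr).\tag{1}
$$

It is called *$L_1$-MKL* if $\lambda_3=0$ and *elastic-net MKL* if $\lambda_3>0$.

### 2.2. Notation and assumptions

Let $T_m$ be the positive operator on $\mathcal H_m$ given by $\langle f,T_mg\rangle_{\mathcal H_m}=\mathrm E[f(X)g(X)]$.

**Assumption 1 (Basic assumptions).** We have $\mathrm E[Y|X]=f^*(X)$ for a fixed $f^*\in\mathcal H$, and $\varepsilon=Y-f^*(X)$ satisfies $|\varepsilon|\le L$ almost surely. Each $k_m$ is continuous, with $k_m(x,x)\le1$.

**Assumption 2 (Convolution assumption).** For some $q\in[0,1]$ and $g^*\in\mathcal H$, we have $f_m^*=T_m^{q/2}g_m^*$ for all $m$.

**Assumption 3 (Spectral assumption).** For some $s\in(0,1)$ and $c$, the $j$th largest eigenvalue of each $T_m$ is at most $cj^{-1/s}$.

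**Assumption 4 (Sup-norm assumption).** With the same $s$ and some $C_1$, we have $\|f\|_\infty\le C_1\|f\|_2^{1-s}\|f\|_{\mathcal H_m}^s$ for all $m$ and $f\in\mathcal H_m$.

The eigenvalue bound of Assumption 3 will not be used.

Let $I_0=\{m\mid f_m^*\ne0\}$, $d=|I_0|\ge1$ and $R_{p,f}=(\sum_m\|f_m\|_{\mathcal H_m}^p)^{1/p}$. The *restricted eigenvalue* $\beta_b$ is the largest number such that, for $f\in\mathcal H$,

$$
\sum_{m\notin I_0}\|f_m\|_2\le b\sum_{m\in I_0}\|f_m\|_2\quad\Longrightarrow\quad\beta_b\Bigl(\sum_{m\in I_0}\|f_m\|_2^2\Bigr)^{1/2}\le\|f\|_2.\tag{2}
$$

Taking $f$ with a single nonzero component, located in $I_0$, shows that $\beta_b\le1$.

## 3. Convergence rate analysis

We now state the theorem and the one probabilistic fact on which it depends.

### 3.1. The convergence rate of $L_1$-MKL and elastic-net MKL

Following SS, put

$$
\eta(t)=\max\Bigl(1,\sqrt t,\frac t{\sqrt n}\Bigr),\qquad
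\xi_n=\xi_n(\lambda)=\max\Bigl(\frac{\lambda^{-s/2}}{\sqrt n},\ \frac{\lambda^{-1/2}}{n^{1/(1+s)}},\ \sqrt{\frac{\log M}n}\Bigr),
$$

$$
b_1=16\Bigl(1+\frac{\sqrt d\max_{m\in I_0}\|g_m^*\|_{\mathcal H_m}}{R_{2,g^*}}\Bigr),\qquad b_2=16.
$$

Our constants are

$$
A=\max(1,L,C_1),\qquad\psi=256A^2,\qquad\tilde C_1=216,\qquad\tilde C_2=576\psi^2,
$$

and the two critical values of $\lambda$ are

$$
\lambda_{\rm EN}=\Bigl(\frac d{nR_{2,g^*}^2}\Bigr)^{\frac1{1+q+s}},\qquad\lambda_{\rm L}=\Bigl(\frac{d^2}{nR_{1,f^*}^2}\Bigr)^{\frac1{1+s}}.
$$

**Theorem 1 (Convergence rate).** *Let Assumptions 1–4 hold and let $t\ge1$. Set $\lambda_1=\psi\eta(t)\xi_n(\lambda)$ and $\lambda_2=\lambda_1\lambda^{1/2}$, and consider either of the following cases.*

- *(Elastic-net MKL) $0<\lambda\le\lambda_{\rm EN}$, $\lambda_3=\lambda$ and $b=b_1$.*
- *($L_1$-MKL) $0<\lambda\le\lambda_{\rm L}$, $\lambda_3=0$ and $b=b_2$.*

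*Write $\beta=\beta_b$, and suppose that*

$$
\log M\le\sqrt n,\qquad\sqrt n\,\xi_n^2\le\rho:=\frac{\beta^2}{\tilde C_1\psi d}.\tag{3}
$$

*Then, with probability at least $1-e^{-t}-\exp(-\rho^2/\xi_n^2)$,*

$$
\|\hat f-f^*\|_2^2\le\frac{\tilde C_2}{\beta^2}\,d\,\xi_n^2\,\eta(t)^2.\tag{4}
$$

The complete proof is in Appendices A and B. Condition (3) is the sample size condition of SS, rearranged. Their Theorem 2, with the correction discussed in Section 4, is the case where $\lambda$ equals its critical value.

**Corollary 2 (Theorem 2 of SS).** *Under the conditions of Theorem 1, elastic-net MKL with $\lambda=\lambda_{\rm EN}$ satisfies*

$$
\begin{aligned}
\|\hat f-f^*\|_2^2\le\frac{\tilde C_2}{\beta_{b_1}^2}\Bigl(&d^{\frac{1+q}{1+q+s}}n^{-\frac{1+q}{1+q+s}}R_{2,g^*}^{\frac{2s}{1+q+s}}\\
&+d^{\frac{q+s}{1+q+s}}n^{-\frac{1+q}{1+q+s}-\frac{q(1-s)}{(1+s)(1+q+s)}}R_{2,g^*}^{\frac2{1+q+s}}+\frac{d\log M}n\Bigr)\eta(t)^2,
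\end{aligned}\tag{5}
$$

*and $L_1$-MKL with $\lambda=\lambda_{\rm L}$ satisfies*

$$
\|\hat f-f^*\|_2^2\le\frac{\tilde C_2}{\beta_{b_2}^2}\Bigl(d^{\frac{1-s}{1+s}}n^{-\frac1{1+s}}R_{1,f^*}^{\frac{2s}{1+s}}+d^{\frac{s-1}{1+s}}n^{-\frac1{1+s}}R_{1,f^*}^{\frac2{1+s}}+\frac{d\log M}n\Bigr)\eta(t)^2.\tag{6}
$$

*Each bound holds with probability at least*

$$
1-e^{-t}-\exp\Bigl(-\min\Bigl\{\frac{\beta^4\log M}{\tilde C_1^2\psi^2n\xi_n^4d^2},\ \frac{\beta^2}{\tilde C_1\psi\xi_n^2d}\Bigr\}\Bigr).\tag{7}
$$

*Proof.* The three terms in (5), and those in (6), are exactly $d\lambda^{-s}/n$, $d\lambda^{-1}n^{-2/(1+s)}$ and $d\log(M)/n$. Their maximum is $d\xi_n^2$. The first entry of the minimum in (7) equals $(\rho^2/\xi_n^2)\cdot\log M/(n\xi_n^2)$, which is at most $\rho^2/\xi_n^2$. ∎

The proof of Theorem 1 uses the definition of $\xi_n$ only through

$$
\lambda^{-s}\le n\xi_n^2,\qquad\log M\le n\xi_n^2.\tag{8}
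$$

One may therefore delete the middle entry of $\xi_n$ throughout, including in the tuning. The middle terms of (5) and (6) then disappear. This gives the two rates displayed in the Introduction without the additional upper bounds on $R_{1,f^*}$ and $R_{2,g^*}$ that SS use to absorb those terms.

### 3.2. Uniform control of the stochastic terms

For $h\in\mathcal H$, let

$$
N(h)=\sum_{m=1}^M\bigl(\|h_m\|_2+\lambda^{1/2}\|h_m\|_{\mathcal H_m}\bigr),
$$

and write $\varepsilon_i=y_i-f^*(x_i)$.

**Lemma 3.** *Let Assumptions 1 and 4 hold. Let $\lambda>0$, $t\ge1$, $\log M\le\sqrt n$ and $\sqrt n\,\xi_n^2\le\rho\le1$. With probability at least $1-e^{-t}-\exp(-\rho^2/\xi_n^2)$, every $h\in\mathcal H$ satisfies*

$$
\Bigl|\frac1n\sum_{i=1}^n\varepsilon_ih(x_i)\Bigr|\le32A^2\eta(t)\,\xi_n\,N(h),\tag{9}
$$

$$
\bigl|\|h\|_n^2-\|h\|_2^2\bigr|\le48A^2\rho\,N(h)^2.\tag{10}
$$

The lemma is proved in Appendix A. The idea is to give $\mathcal H_m$ the Hilbert norm $(\|f\|_2^2+\lambda\|f\|_{\mathcal H_m}^2)^{1/2}$. Evaluation at $X$ is then represented by a vector $\Phi_m(X)$ of length at most $C_1\lambda^{-s/2}$, whose second moment in each unit direction is at most one. The quantity in (9) is linear in the vectors $\varepsilon_i\Phi_m(x_i)$, and the quantity in (10) is linear in the centered tensors $\Phi_m(x_i)\otimes\Phi_l(x_i)$. Uniformity in $h$ thus follows from the Cauchy–Schwarz inequality.

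The gap between length and directional variance matters. It makes the complexity term $\lambda^{-s}$ and the selection cost $\log M$ add, whereas a bound based on length alone would multiply them.

## 4. Parameter selection for $L_1$-MKL

Theorem 2 of SS states the bound (6) for

$$
\lambda=d^{\frac{1-s}{1+s}}n^{-\frac1{1+s}}R_{1,f^*}^{-\frac2{1+s}}=\lambda_{\rm L}/d.\tag{11}
$$

This appears to be a misprint, since it is $\lambda_{\rm L}$ that reproduces (6) term by term. The correction does not strengthen the hypotheses. Indeed, $\xi_n(\lambda)$ is nonincreasing, so passing from (11) to $\lambda_{\rm L}$ can only weaken (3) and increase (7). The next result shows that the printed value cannot be kept.

**Proposition 4.** *Fix $s\in(0,1)$ and $t\ge1$, and replace $\psi,\tilde C_1,\tilde C_2$ by any positive constants. There is a problem satisfying Assumptions 1–4 with $c=L=C_1=1$ for which $L_1$-MKL tuned by (11) behaves as follows. Condition (3) holds for all large $n$ and (7) tends to $1-e^{-t}$, but the probability that (6) holds tends to zero.*

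*Proof.* Fix $M=d>\max(1,8\tilde C_2/\psi^2)$. Let $X$ be uniform on $\{-1,1\}^d$, and take $k_m(x,x')=x^{(m)}x'^{(m)}$, $f_m^*(x)=x^{(m)}$ and $\varepsilon=0$. All four norms $\|\cdot\|_2$, $\|\cdot\|_n$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathcal H_m}$ of $\theta_mx^{(m)}$ equal $|\theta_m|$. Hence the assumptions hold, $\beta=1$ and $R_{1,f^*}=d$. With (11) we have $\lambda=d^{-1}n^{-1/(1+s)}$ and $\xi_n^2=dn^{-1/(1+s)}$. Thus $\sqrt n\,\xi_n^2\to0$, which gives the claims about (3) and (7).

Put $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$ and $\nu=\lambda_1+\lambda_2=(1+o(1))\lambda_1$. The objective in (1) is

$$
(\theta-\mathbf 1)^\top\hat\Sigma(\theta-\mathbf 1)+\nu\sum_m|\theta_m|.
$$

We have $\nu\to0$ and $\hat\Sigma\to I$ almost surely. So, eventually, the objective is strictly convex and $\hat\theta=\mathbf 1-\frac\nu2\hat\Sigma^{-1}\mathbf 1$ has positive entries. The gradient vanishes at $\hat\theta$, which is therefore the minimizer. Consequently,

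$$
n^{1/(1+s)}\|\hat f-f^*\|_2^2\to\tfrac14\psi^2d^2\eta(t)^2\quad\text{almost surely}.
$$

The right side of (6), multiplied by $n^{1/(1+s)}$, tends to the smaller number $2\tilde C_2d\,\eta(t)^2$. ∎

Theorem 1 still applies to the printed value (11), because that value is at most $\lambda_{\rm L}$. The example shows that the resulting bound (4) is attained up to a constant factor.

## 5. Comparison with existing proofs

Our argument differs from earlier ones mainly in how (9) and (10) are obtained.

The closest work is SS, whose proof is in their supplement, together with its precursor by Suzuki, Tomioka and Sugiyama (2011). In that line of work, the spectral assumption is converted into an entropy bound. The entropy bound controls localized Rademacher averages [Steinwart and Christmann (2008), Theorem 7.16], and Talagrand's inequality supplies the tails; see also Appendix B of Suzuki (2011). Koltchinskii and Yuan (2010) use symmetrization, contraction and Talagrand's inequality, and minimize over a bounded set. Tan and Zhang (2019) use entropy integrals and a separate study of empirical norms, and they point out that the $\ell_1$ rate of SS follows from their results under suitable tuning. Their theory allows non-Hilbert classes, sub-Gaussian noise and weaker sample size conditions, which we do not attempt. It does not include the elastic-net penalty. In the setting of SS, Appendix A replaces all of this machinery.

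Several of our ingredients are known. The regularized inner product underlies the integral operator method for a single kernel [Caponnetto and De Vito (2007)], which Fischer and Steinwart (2020) combined with a sup-norm embedding. Bach (2008) used covariance operators to study the consistency of MKL. Our derivation of (10) is a block version of the entrywise comparison of Gram matrices for the Lasso [van de Geer and Bühlmann (2009)]. Inequalities of the form (10) also appear in Meier, van de Geer and Bühlmann (2009) and Tan and Zhang (2019).

The tail bound in Lemma 5 below is not new either. Up to constants it is a special case of Talagrand's inequality [Bousquet (2002)], and Janz (2026) gives time-uniform martingale bounds of this type. We prove it directly so that no difficulty is left in a citation. The device of expanding a squared norm and stopping at the first exit from a ball is borrowed from Dani, Hayes and Kakade (2008).

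Finally, Appendix B follows the usual pattern of a basic inequality and a cone condition [Bickel, Ritov and Tsybakov (2009)]. The use of the quadratic penalty to exploit Assumption 2 in sparse MKL is due to Suzuki, Tomioka and Sugiyama (2011) and SS. What we add is the observation that blockwise Hilbert–Schmidt bounds in the regularized inner product are sharp enough for the whole theorem, including its sample size condition and its tail probability.

## 6. Conclusion

We have derived the learning rates of $L_1$-MKL and elastic-net MKL from one elementary inequality for Hilbert space averages and one deterministic argument. The proof gives explicit constants and shows that the sup-norm assumption alone supplies the required control of complexity. It also identifies the tuning under which the published $L_1$-MKL bound holds.

## Appendix A: Proof of Lemma 3

**Lemma 5.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. in a separable Hilbert space. Suppose that $\|Z\|\le B$ almost surely and $\mathrm E\langle v,Z\rangle^2\le\sigma^2\|v\|^2$ for all $v$, where $B,\sigma>0$. For every $u>0$, with probability at least $1-e^{-u}$,*

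$$
\Bigl\|\frac1n\sum_{i=1}^nZ_i-\mathrm EZ\Bigr\|\le r:=16\max\Bigl(\frac B{\sqrt n},\ \sigma\sqrt{\frac un},\ \frac{Bu}n\Bigr).
$$

*Proof.* Let $D_i=Z_i-\mathrm EZ$ and $S_k=\sum_{i\le k}D_i$, with $S_0=0$. Put $V_i=S_{i-1}/(nr)$ if $\|S_j\|\le nr$ for all $j<i$, and $V_i=0$ otherwise. Let $G=\sum_{i=1}^n\langle V_i,D_i\rangle$.

Suppose that $\|S_n\|>nr$, and let $k$ be the first index with $\|S_k\|>nr$. Expanding the square gives

$$
n^2r^2<\|S_k\|^2=\sum_{i\le k}\bigl(2\langle S_{i-1},D_i\rangle+\|D_i\|^2\bigr)\le2nrG+4nB^2.
$$

Since $4nB^2\le n^2r^2/2$, this forces $G>nr/4$.

The vector $V_i$ depends only on $Z_1,\dots,Z_{i-1}$, and $\|V_i\|\le1$. Given these variables, $\langle V_i,D_i\rangle$ has mean zero, variance at most $\sigma^2$ and absolute value at most $2B$. Take $\theta=8u/(nr)$. The definition of $r$ gives $2B\theta\le1$ and $n\theta^2\sigma^2\le u$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning yields $\mathrm Ee^{\theta G}\le(1+\theta^2\sigma^2)^n\le e^u$. By Markov's inequality,

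$$
P(G>nr/4)=P(\theta G>2u)\le e^{-u}.\qquad∎
$$

*Proof of Lemma 3.* Let $\mathcal G_m$ be the space $\mathcal H_m$ with the equivalent Hilbert norm

$$
\|f\|_{\mathcal G_m}^2=\|f\|_2^2+\lambda\|f\|_{\mathcal H_m}^2.
$$

Then $\sum_m\|h_m\|_{\mathcal G_m}\le N(h)$. Put $K=A\sqrt n\,\xi_n$. Assumption 4 and (8) give

$$
\|f\|_\infty\le C_1\lambda^{-s/2}\|f\|_{\mathcal G_m}\le K\|f\|_{\mathcal G_m}.
$$

Hence $f(x)=\langle f,\Phi_m(x)\rangle_{\mathcal G_m}$ for a vector $\Phi_m(x)\in\mathcal G_m$, and

$$
\|\Phi_m(X)\|_{\mathcal G_m}\le K,\qquad\mathrm E\langle f,\Phi_m(X)\rangle_{\mathcal G_m}^2=\|f\|_2^2\le\|f\|_{\mathcal G_m}^2.\tag{12}
$$

*The linear term.* The vector $Z=\varepsilon\Phi_m(X)$ has mean zero. By (12), Lemma 5 applies with $B=AK$ and $\sigma=A\min(1,K)$. Take $u=t+\log M$. By (8) and $\log M\le\sqrt n$,

$$
\frac B{\sqrt n}=A^2\xi_n,\qquad\frac{\sigma^2u}n\le\frac{A^2(K^2t+\log M)}n\le2A^4\xi_n^2\eta(t)^2,\qquad\frac{Bu}n\le2A^2\xi_n\eta(t).
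$$

So, outside an event of probability at most $Me^{-u}=e^{-t}$,

$$
\Bigl\|\frac1n\sum_i\varepsilon_i\Phi_m(x_i)\Bigr\|_{\mathcal G_m}\le32A^2\eta(t)\xi_n\quad\text{for all }m.
$$

Taking the inner product with $h_m$ and summing over $m$ gives (9).

*The quadratic term.* For each pair $(m,l)$, let $Z=\Phi_m(X)\otimes\Phi_l(X)$, viewed in the Hilbert space of Hilbert–Schmidt operators from $\mathcal G_l$ to $\mathcal G_m$. Then $\|Z\|_{\rm HS}\le K^2$. For any $Q$ in this space, $\langle Q,Z\rangle_{\rm HS}=\langle\Phi_m(X),Q\Phi_l(X)\rangle_{\mathcal G_m}$. If $(e_j)$ is an orthonormal basis of $\mathcal G_m$, then (12) gives

$$
\mathrm E\langle Q,Z\rangle_{\rm HS}^2\le K^2\,\mathrm E\|Q\Phi_l(X)\|_{\mathcal G_m}^2=K^2\sum_j\mathrm E\langle Q^*e_j,\Phi_l(X)\rangle_{\mathcal G_l}^2\le K^2\|Q\|_{\rm HS}^2.
$$

Apply Lemma 5 with $B=K^2$, $\sigma=K$ and $u=3\rho^2/\xi_n^2$. We have

$$
\frac B{\sqrt n}=A^2\sqrt n\,\xi_n^2\le A^2\rho,\qquad\sigma\sqrt{\frac un}=\sqrt3A\rho,\qquad\frac{Bu}n=3A^2\rho^2,
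$$

so $r\le48A^2\rho$. Since $\log M\le n\xi_n^2\le\rho^2/\xi_n^2$, the total failure probability over all pairs is at most $M^2e^{-u}\le\exp(-\rho^2/\xi_n^2)$. Outside this event, taking the inner product with $h_m\otimes h_l$ gives

$$
\Bigl|\frac1n\sum_ih_m(x_i)h_l(x_i)-\mathrm E[h_m(X)h_l(X)]\Bigr|\le48A^2\rho\,\|h_m\|_{\mathcal G_m}\|h_l\|_{\mathcal G_l}.
$$

Summing over $m$ and $l$ gives (10). ∎

## Appendix B: Proof of Theorem 1

Since $\beta\le1$, we have $\rho\le1$, and we work on the event of Lemma 3. The constant in (9) equals $\lambda_1/8$, and the constant in (10) equals $\delta:=\beta^2/(1152d)$. Put

$$
h=\hat f-f^*,\qquad a_m=\|h_m\|_2,\qquad z_m=\lambda^{1/2}\|h_m\|_{\mathcal H_m},\qquad N=N(h)=\sum_m(a_m+z_m).
$$

We must show that $\|h\|_2\le24\sqrt d\,\lambda_1/\beta$.

For $m\in I_0$, let $w_m=1$ for $L_1$-MKL and $w_m=1+\sqrt d\,\|g_m^*\|_{\mathcal H_m}/R_{2,g^*}$ for elastic-net MKL. In both cases,

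$$
\sum_{m\in I_0}w_m^2\le4d,\qquad b=16\max_{m\in I_0}w_m.\tag{13}
$$

*Step 1: The RKHS penalties.* Let

$$
J_m=\lambda_2\bigl(\|f_m^*\|_{\mathcal H_m}-\|\hat f_m\|_{\mathcal H_m}\bigr)+\lambda_3\bigl(\|f_m^*\|_{\mathcal H_m}^2-\|\hat f_m\|_{\mathcal H_m}^2\bigr).
$$

We claim that

$$
\sum_mJ_m\le-\lambda_1\sum_mz_m+2\lambda_1\sum_{m\in I_0}(w_m-1)a_m+4d\lambda_1^2.\tag{14}
$$

For $m\notin I_0$ we have $\hat f_m=h_m$, so $J_m\le-\lambda_1z_m$. It remains to consider $m\in I_0$.

($L_1$-MKL.) The triangle inequality gives $J_m\le-\lambda_1z_m+2\lambda_1\lambda^{1/2}\|f_m^*\|_{\mathcal H_m}$. By $\lambda\le\lambda_{\rm L}$ and (8), we have $\lambda^{1/2}R_{1,f^*}\le d\lambda^{-s/2}/\sqrt n\le d\lambda_1$. Summing gives (14).

(Elastic-net MKL.) By $\lambda\le\lambda_{\rm EN}$ and (8), we have $\lambda^{(1+q)/2}R_{2,g^*}\le\sqrt d\,\lambda^{-s/2}/\sqrt n\le\sqrt d\,\lambda_1$. The inequality $\lambda^{1-q}\mu^q\le\mu+\lambda$, applied to the spectrum of $T_m$, gives $\lambda^{1-q}\|T_m^{q/2}h_m\|_{\mathcal H_m}^2\le a_m^2+z_m^2$. Assumption 2 therefore yields

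$$
\lambda|\langle f_m^*,h_m\rangle_{\mathcal H_m}|\le\lambda^{(1+q)/2}\|g_m^*\|_{\mathcal H_m}(a_m+z_m)\le\lambda_1(w_m-1)(a_m+z_m).
$$

It follows that

$$
\begin{aligned}
J_m&\le\lambda_1z_m-z_m^2-2\lambda\langle f_m^*,h_m\rangle_{\mathcal H_m}\\
&\le-\lambda_1z_m+2\lambda_1(w_m-1)a_m+(2\lambda_1w_mz_m-z_m^2).
\end{aligned}
$$

The last bracket is at most $\lambda_1^2w_m^2$, so (13) gives (14).

*Step 2: The basic inequality.* Applied to the single component $h_m$, (10) gives

$$
\bigl|\|h_m\|_n-a_m\bigr|\le\sqrt\delta\,(a_m+z_m)\le\tfrac14(a_m+z_m).
$$

Hence

$$
\sum_m\bigl(\|f_m^*\|_n-\|\hat f_m\|_n\bigr)\le\sum_{m\in I_0}\|h_m\|_n-\sum_{m\notin I_0}\|h_m\|_n\le2\sum_{m\in I_0}a_m-\sum_ma_m+\frac N4.\tag{15}
$$

Comparing the objective (1) at $\hat f$ and at $f^*$ gives

$$
\|h\|_n^2\le\frac2n\sum_i\varepsilon_ih(x_i)+\lambda_1\sum_m\bigl(\|f_m^*\|_n-\|\hat f_m\|_n\bigr)+\sum_mJ_m.
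$$

By (9), the first term on the right is at most $\lambda_1N/4$. Put $U=\sum_{m\in I_0}w_ma_m$ and $W=\max(U,d\lambda_1)$. Inserting (14) and (15), we obtain

$$
\|h\|_n^2+\tfrac12\lambda_1N\le2\lambda_1U+4d\lambda_1^2\le6\lambda_1W.\tag{16}
$$

*Step 3: The restricted eigenvalue.* We may assume that $\|h\|_2\ge\sqrt d\,\lambda_1$, since otherwise the desired bound holds. We claim that

$$
W\le2\sqrt d\,\|h\|_2/\beta.\tag{17}
$$

If $W=d\lambda_1$, this follows from $\beta\le1$. If $W=U$, then (16) and (13) give

$$
\sum_{m\notin I_0}a_m\le N\le12U\le b\sum_{m\in I_0}a_m.
$$

So (2) applies to $h$, and the Cauchy–Schwarz inequality with (13) gives $U\le2\sqrt d\,(\sum_{m\in I_0}a_m^2)^{1/2}\le2\sqrt d\,\|h\|_2/\beta$. This proves (17).

Finally, (10), (16) and (17) give

$$
\|h\|_2^2\le\|h\|_n^2+\delta N^2\le6\lambda_1W+144\,\delta W^2\le\frac{12\sqrt d\,\lambda_1}\beta\|h\|_2+\frac12\|h\|_2^2.
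$$

Therefore $\|h\|_2\le24\sqrt d\,\lambda_1/\beta$, which is (4). ∎
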